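# Instability at Arbitrarily Low Load in FIFO Traffic Networks with Mixed Autonomy and Fixed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of mixed autonomy give each road a capacity that depends on the share of vehicles able to platoon. We ask whether a network can carry traffic that keeps every road below this capacity. We answer the question for networks of first-in-first-out (FIFO) point queues with Poisson demand and fixed routes, under both capacity models of Lazar, Coogan and Pedarsani. If autonomous vehicles platoon behind any vehicle and the platooning gain is the same on every road, known results imply stability at all loads below capacity. We prove that if two different gains are allowed, however close, then no positive load is safe: for every $\rho>0$ there is a network in which each road is loaded to at most a fraction $\rho$ of its capacity, yet the number of queued vehicles tends to infinity almost surely. If autonomous vehicles platoon only behind one another, a single, arbitrarily small gain has the same effect. In particular, FIFO queueing networks can be unstable when both the load and the spread of mean service times at each station are arbitrarily small.

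## I. INTRODUCTION

Autonomous vehicles can follow at shorter headways than human drivers, which raises the capacity of a road. Lazar, Coogan and Pedarsani [1] give two models of this effect. In the first, an autonomous vehicle can platoon behind any vehicle. In the second, it can platoon only behind another autonomous vehicle. They bound the inefficiency of selfish routing in terms of the *degree of asymmetry* $k$, the largest ratio between the two headways on a road. Their bounds approach the classical ones as $k\to1$, so in this theory a small asymmetry has a small effect.

The theory is static: it computes each road's delay from that road's average flows. It therefore presumes that the network can carry those flows, at least when all roads are well below capacity. A planner needs this guarantee before asking how efficient a routing is. When all vehicles keep the same headway, the guarantee is a theorem about FIFO queues [6], [7]. One might expect asymmetry to cost only a safety margin depending on $k$.

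We show that, for FIFO point queues with fixed routes, there is no such margin. Under either capacity model, the load that is safe for all networks of asymmetry at most $k$ is $1$ when $k=1$ and is $0$ for every $k>1$.

**Motivating Example.** Suppose that platooning raises capacity by one percent and is enabled on only some roads. Under the first capacity model, Theorem 1 gives a network in which every road is loaded to at most one percent of its capacity. The static model predicts essentially no congestion. The network is stable if all vehicles are human-driven, and also if all are autonomous. With the mixed fleet, its queues grow without bound.

Informally, the cause is that small gains compound. A queue of human drivers on a platooning road can hold back a slightly denser stream of autonomous vehicles. On a road without platooning, those vehicles can hold back an almost equally dense stream of human drivers. After many such exchanges, a moving jam can hold back a stream far denser than the one that created it. Releasing that stream starts the next jam.

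For FIFO point queues with Poisson demand and fixed routes, we

1. construct unstable networks of arbitrarily low load and arbitrarily small asymmetry, under both capacity models (Theorem 1),
2. determine the safe load for every set of allowed headway ratios, assuming in the second model that platooning does not lengthen headways (Theorem 2), and
3. show that the stability of FIFO networks of Kelly type has no tolerance to unequal mean service times that is uniform over networks, even at low load (Corollary 1).

The construction is in the main text, and the lemmas are proved in the appendix.

## II. RELATED WORK

### A. Routing with Mixed Autonomy

The capacity models and the degree of asymmetry are those of [1]. Mehr and Horowitz [2] show that adding autonomous vehicles can worsen a static equilibrium, and they identify the special role of networks with the same asymmetry on every road. The worsening is bounded by a factor depending on the delay functions and on $k$ [2], [3]. For affine delays, differentiated tolls remove the inefficiency of selfish routing [4]. These results concern static flows. The failure we study occurs in the queues, after routes have been chosen.

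### B. Stability of FIFO Networks

A queueing network is of *Kelly type* if all customers at a station have the same mean service time. FIFO networks of Kelly type are stable whenever all loads are below one. Kelly [6] proves this for exponential service, and Bramson [7] proves it in general using the fluid criterion of Dai [8].

Bramson [9] and Seidman [10] show that other FIFO networks can be unstable at loads below one. The closest work to ours is [11], where Bramson obtains instability at arbitrarily low load. His stations combine one slow service step with several much quicker ones, and his examples already show that shortening service times can destroy stability. See [12] for a survey.

We borrow from [11] the idea of a traveling backlog that collects new arrivals and seeds a larger backlog. Quick steps are unavailable when $k$ is near one, and our main construction replaces them. We know of no earlier example in which the load and the spread of service times are both arbitrarily small.

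### C. Adversarial Queueing and Network Calculus

FIFO is also unstable at arbitrarily low rates in adversarial models [13], [14]. Our networks have no adversary, and their demand rates and headways are constant. Our upper bounds on delay use the service-curve reasoning of network calculus [15].

## III. NETWORK MODEL

A network has finitely many roads and routes. A *route* is a sequence of distinct roads, together with a rate and a vehicle type, human-driven or autonomous. Vehicles enter the routes according to independent Poisson processes.

Each road is a point queue [5] with unlimited storage. It serves one vehicle at a time in order of arrival, with ties broken by a fixed rule. A served vehicle immediately joins the next road of its route, or exits. We write $N(t)$ for the number of vehicles in the network.

### A. Capacity Models

Road $i$ has an ordinary time headway $h_i>0$ and a platooned time headway $\bar h_i>0$.

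- **Model 1.** A human-driven vehicle has service time $h_i$, and an autonomous vehicle has service time $\bar h_i$. We also allow the variant in which all service times are independent exponentials with these means.
- **Model 2.** An autonomous vehicle has service time $\bar h_i$ if the previous vehicle served on the road was autonomous. Every other service time is $h_i$. In this model we assume $\bar h_i\le h_i$.

The *headway ratio* of road $i$ is $\bar h_i/h_i$. The degree of asymmetry is $k=\max_i\max(h_i/\bar h_i,\bar h_i/h_i)$.

### B. Load and Stability

Let $x_i$ and $y_i$ be the total rates of the human-driven and autonomous routes through road $i$, and let $\alpha_i=y_i/(x_i+y_i)$. The *load* is flow divided by capacity, with capacity as in [1]. In the two models it equals, respectively,

$$(x_i+y_i)\big(\alpha_i\bar h_i+(1-\alpha_i)h_i\big)\quad\text{and}\quad(x_i+y_i)\big(\alpha_i^2\bar h_i+(1-\alpha_i^2)h_i\big).$$

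Both are at most the *conservative load* $(x_i+y_i)\max(h_i,\bar h_i)$. Our unstable networks have small conservative load, so their spare capacity does not depend on how vehicles are ordered.

**Definition 1.** A network is *stable* if its Markov state process is positive Harris recurrent. For a nonempty set $\Phi$ of headway ratios, the *safe load* $\rho^*(\Phi)$ is the supremum of the $\rho\in[0,1]$ such that every network with ratios in $\Phi$ and all loads below $\rho$ is stable.

## IV. DETERMINING THE SAFE LOAD

**Theorem 1.** *Let $0<\rho<1$, and suppose that either*

*(I) model 1 holds and $\Phi$ contains two distinct ratios, or*

*(II) model 2 holds and $\Phi$ contains a ratio less than one.*

*Then there is a network of FIFO point queues with fixed routes and Poisson demand, with ratios in $\Phi$ and all conservative loads at most $\rho$, in which $N(t)\to\infty$ almost surely from every initial state. From the empty state, $\liminf_{t\to\infty}N(t)/t>0$ with positive probability.*

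*Proof.* We first build a *gate*. A burst of $\ell$ vehicles entering a gate blocks several other streams for a time proportional to $\ell$, after which they are released almost at once. We then arrange gates in a ring so that the released vehicles form new and larger bursts.

**Constants.** In case (I), take $\varphi<\psi$ in $\Phi$ and let $\beta=0$. In case (II), take $\varphi<1$ in $\Phi$ and let

$$\psi=\varphi+(2-\varphi)(1-e^{-\beta\varphi}),$$

where $\beta\in(0,\rho/2]$ is small enough that $\psi(1-\beta)>\varphi$. This is possible because $\psi(1-\beta)=\varphi+\beta\varphi(1-\varphi)+O(\beta^2)$. In either case, fix $\mu\in(0,1/2)$ so small that

$$\chi:=\frac{\varphi}{\psi(1-\mu)(1-\mu-\beta)}<1. \tag{1}$$

Let $\delta=1/100$ and $K=2+1/\psi$. For odd $n\ge3$, put $\gamma=\delta/(2n)$, $a_1=1000/\gamma$, and

$$a_{j+1}=\frac{\varphi a_j}{1-\mu}\quad(j\text{ odd}),\qquad a_{j+1}=\frac{a_j}{\psi(1-\mu-\beta)}\quad(j\text{ even}). \tag{2}$$

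Then $a_n=2000(n/\delta)\chi^{(n-1)/2}$, which tends to zero. This is where the gains compound. Write $A_j=Ka_j/\mu$ and fix $n$ with

$$20A_n\le\delta/2. \tag{3}$$

Finally, for $r_1>0$ small enough that $r_n\le1$, define

$$r_j=r_1\Big(1+\frac{12K}{\mu\gamma}\Big)^{j-1},\qquad\lambda_j=\frac{r_j}{a_j},\qquad S=\Big\lceil\frac{8}{r_1\gamma}\Big\rceil. \tag{4}$$

**The gate.** A gate has a *trunk* of roads $R_{0,1},\dots,R_{0,3S}$, where $R_{0,s}$ has $h=s/S$ and ratio $\varphi$. Stream $0$ consists of the human-driven vehicles that traverse the trunk from end to end.

Seven *ladders* are attached to the trunk, one of length $c=2$ and six of length $c=3$. A ladder has its own roads $R_{j,s}$, for $1\le j\le n$ and $0\le s\le cS$, and its own streams $1,\dots,n$. Stream $j$ follows

$$R_{j,0},\ R_{j-1,1},\ R_{j,1},\ R_{j-1,2},\ R_{j,2},\ \dots,\ R_{j-1,cS},\ R_{j,cS}.$$

On $R_{j,s}$, we call vehicles of stream $j$ *hosts* and vehicles of stream $j+1$ *guests*. Odd streams are human-driven, and even streams $j\ge2$ are autonomous. For $1\le j<n$, stream $j$ is a route of rate $\lambda_j$, called a *relay*. The path of stream $n$ is a *lane*, and will be part of a longer route. A lane is *short* if $c=2$ and *long* if $c=3$.

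The ladder roads have the following headways.

- For odd $j$: $h=a_j$ and $\bar h=\varphi a_j$.
- For even $j$ and $s=0$: $h=a_j/\varphi$ and $\bar h=a_j$.
- For even $j$ and $s\ge1$: $h=a_j/\psi$. In case (I), $\bar h=a_j$. In case (II), $\bar h=\varphi h$, and we add a human-driven *background* route of rate $\beta/h$ that uses only this road.

To view a gate *at scale* $\ell$, measure both time and numbers of vehicles in units of $\ell$. We call a scaled number of vehicles a *mass*. The *workload* of a road is the remaining service time of the vehicles on it. A *run* is a set of vehicles served consecutively on a road. The gate is *calm* if every workload is at most $\mu\delta$ and each relay $j$ has mass at most $\lambda_j$ in the gate.

Consider the following conditions, for a tolerance $\varepsilon$ and a horizon $T$.

**(H1)** The gate is calm at time $0$. A *burst* of mass $1$ enters stream $0$ during $[0,\delta]$. The other vehicles of stream $0$ present during $[0,T)$ have total mass at most $\varepsilon$. Each lane is used by mass at most $20$ during $[0,T)$.

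**(H2)** The mass entering each relay $j$ in any interval $I\subseteq[0,\max(T,1)]$ is within $\varepsilon$ of $\lambda_j|I|$.

**(H3)** The following hold for all arrivals at roads before $T$, including those before time $0$. A single vehicle has mass and service times at most $\varepsilon$. With $x$ denoting host mass and $x'$ guest mass:

- (a) A run takes time at least $ax-\varepsilon$, where $a=s/S$ on $R_{0,s}$ and $a=a_j$ on $R_{j,s}$ for $j\ge1$.
- (b) A run on $R_{0,s}$ takes time at most $(s/S)x+3x'+\varepsilon$.
- (c) For $j\ge1$, the work arriving at $R_{j,s}$ in an interval $I$ is at most $Ka_jx+(1-\mu)|I|+\varepsilon$.

**Lemma 1.** *There is $\varepsilon>0$, depending only on the gate, with the following property. Under (H1)–(H3), there are $\tau_2\in[1.9,2.1]$ and $\tau_3\in[2.9,3.1]$ such that the statements below hold as far as they concern times before $T$.*

*(a) The burst leaves the trunk by time $3.1$.*

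*(b) A vehicle entering a lane of length $c$ at time $2\delta$ or later leaves it after $\tau_c$.*

*(c) A vehicle in a lane of length $c$ at time $t\ge0$ leaves it by $\max(t,\tau_c)+\delta$.*

*(d) The gate is calm at all times $t\ge6$.*

**The ring.** Take $J$ gates, indexed modulo $J$, where $J\ge\max(100,40/\varepsilon)$ is a multiple of four. There are two human-driven *main routes*, numbered $0$ and $1$, each of rate $\lambda=0.9/J$.

For $i=0,\dots,5J/2-1$ in order, each main route traverses a long lane of gate $i$. We call this lane its *position* $i$. For each $i\in[3J/2,5J/2)$, main route $i\bmod2$ also makes a *detour* immediately before position $i-1$. The detour consists of the short lane of gate $i-1$ followed by the trunk of gate $i$.

A gate is used for at most six long traversals and one short traversal, so each traversal gets its own lane. In particular, no route repeats a road. Each gate also has a human-driven *starter route* of rate $\lambda_*=\varepsilon/(100J)$, consisting of its trunk alone.

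Every conservative load is at most $\beta+C\big(r_n+\lambda(1+a_n)+\lambda_*\big)$, where $C$ depends only on $\varphi,\psi,\mu,\beta$. We choose $r_1$ small, which fixes the gate and $\varepsilon$, and then choose $J$ large. This makes all conservative loads at most $\rho$.

**Bursts and cohorts.** Start from the empty state. For a large integer $M$, let $E_M$ be the following event, which has positive probability.

- The main routes have no arrivals before time $M$.
- For $0\le g<J$, the relay and background routes of gate $g$ have no arrivals before time $2Mg$.
- For $0\le g<3J/2$, exactly $M$ starter vehicles enter gate $g$ during $(2Mg,2Mg+\delta M]$. There are no other starter arrivals before time $3JM$.

We define times $t_g$ and sizes $\ell_g$ recursively. Put

$$p(g)=\lfloor g/J-3/2\rfloor,\qquad\ell_g=m_{p(g)},\qquad m_{-2}=m_{-1}=M,$$

and, for $p\ge0$,

$$m_p=\big\lfloor\lambda\,(t_{(p+1)J}-t_{pJ}-m_{p-2}-2m_{p-1})\big\rfloor. \tag{5}$$

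On each main route, *cohort* $p\ge0$ consists of the first $m_p$ vehicles entering after time $t_{pJ}+\ell_{pJ}$. Its first vehicle is its *leader*.

For $g<3J/2$, let $t_g=2Mg$, and let burst $g$ be the $M$ starter vehicles above. For $g\ge3J/2$, let burst $g$ be cohort $p(g)$ of main route $g\bmod2$. In this case let $t_g=t_{g-1}+\tau_2\ell_{g-1}$, where $\tau_2$ comes from Lemma 1 applied to burst $g-1$.

**Lemma 2.** *For every $\varepsilon'>0$ and all large $M$, there is an event $E\subseteq E_M$ of positive probability on which the following holds for every $\ell\ge M$. Up to time $20J\ell$, every gate satisfies (H3) at scale $\ell$. Moreover, after the initial period prescribed for it by $E_M$, each route's arrival count in every subinterval of $[0,20J\ell]$ is within $\varepsilon'\ell$ of its mean.*

**Lemma 3.** *If $\varepsilon'$ is small and $M$ is large, then on $E$ the recursion is well defined for all $g$. Burst $g$ enters the trunk of gate $g$ during $[t_g,t_g+\delta\ell_g]$, and*

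$$1.9\ell_g\le t_{g+1}-t_g\le2.1\ell_g,\qquad \ell_g\ge M,\qquad t_g\le15J\ell_g. \tag{6}$$

*For $g\ge3J/2$, all of burst $g$ enters the network by time $t_{g-1}$.*

On $E$, for $g\ge3J/2$, all of burst $g$ is therefore in the network throughout $[t_{g-1},t_g)$. Hence $N(t)\ge t/(15J)$ for all large $t$, which proves the second assertion.

Now let $D$ be the event $N(t)\to\infty$. From any state with at most $b$ vehicles, the network empties before the next external arrival with probability bounded below in terms of $b$. Once it is empty, the argument above applies. In model 2 it applies whichever type was last served on each road, since this affects only one service per road.

Thus $\Pr(D\mid\mathcal F_t)\ge c_b>0$ whenever $N(t)\le b$, where $\mathcal F_t$ is the history up to $t$. By Lévy's zero-one law, this conditional probability tends to zero almost surely outside $D$. But outside $D$ there is a $b$ with $N(t)\le b$ at arbitrarily large times. So $\Pr(D)=1$. ∎

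The cases not covered by Theorem 1 are stable, which gives a complete classification.

**Theorem 2.** *Consider FIFO point queues with fixed routes and Poisson demand. In model 1, $\rho^*(\Phi)=1$ if $\Phi$ has one element, and $\rho^*(\Phi)=0$ otherwise. In model 2, with $\Phi\subseteq(0,1]$, we have $\rho^*(\Phi)=1$ if $\Phi=\{1\}$, and $\rho^*(\Phi)=0$ otherwise.*

*Proof.* The zero values follow from Theorem 1. For the others we use two published results.

- The fluid model of a FIFO network of Kelly type with all loads below one is stable, meaning that all solutions of unit initial mass empty within a common finite time [7].
- A FIFO network with Poisson arrivals and i.i.d. service times of finite mean in each class is positive Harris recurrent if its fluid model is stable [8], [12, Ch. 4].

Consider model 1 with $\Phi=\{\varphi\}$. In the fluid model, multiply all amounts and arrival rates of autonomous fluid by $\varphi$, and divide its mean service times by $\varphi$. Vehicles never change type, so flow conservation is preserved. Workloads and loads are unchanged, and hence so is the form of the FIFO equations. Every class on road $i$ now has mean service time $h_i$. The rescaled fluid model is of Kelly type, so the original fluid model and the network are stable.

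Model 2 with $\Phi=\{1\}$ is a special case. ∎

**Corollary 1.** *For every $k>1$ and $\rho>0$, there is a transient FIFO queueing network with Poisson arrivals, exponential service and fixed routes in which every station has load at most $\rho$, and any two mean service times at a station differ by a factor of at most $k$.*

*Proof.* Apply case (I) of Theorem 1 with $\Phi=\{1/k,1\}$ and exponential service. ∎

## V. ILLUSTRATING THE RESULTS BY EXAMPLE

Fix any $k>1$ and $0<\rho<1$. In each comparison below, the routes, rates and ordinary headways stay the same.

**Example 1 (partial deployment).** Take the unstable network of case (I) with $\Phi=\{1/k,1\}$. By Theorem 2, it becomes stable if platooning is disabled on every road, and also if it is enabled on every road. It likewise becomes stable if all vehicles are made human-driven, or all autonomous, because each road then has a single mean service time. Thus instability can occur partway through the introduction of platooning, even though platooning only shortens headways.

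**Example 2 (one technology on all roads).** Take the unstable network of case (II) with $\Phi=\{1/k\}$. It becomes stable if vehicles never platoon. It also becomes stable if autonomous vehicles can platoon behind any vehicle. Every service time in model 2 lies between its values in these two stable systems. Bounding road capacity between two models therefore does not bound network behavior between them.

## VI. CONCLUSION

For FIFO point queues with fixed routes, we determined when road capacities under mixed autonomy guarantee network stability. Either every load below capacity is safe or no positive load is. The static bounds of [1] vary continuously with the degree of asymmetry, while the safe load drops from one to zero as soon as $k>1$.

The result is a worst-case statement. Our networks are very large, contain cycles, and depend on $k$ and $\rho$. Their routes are prescribed, and we do not claim that they form a Wardrop equilibrium or that instability survives rerouting. The model also omits free-flow travel times and spillback. Within this model, a stability guarantee must use more than loads and the degree of asymmetry, for example route lengths, topology or uniformity of the platooning gain.

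## APPENDIX

### A. Proof of Lemma 1

Constants in $O(\varepsilon)$ depend only on the gate. We take $\varepsilon$ small enough to preserve the finitely many strict inequalities below.

We first remove the horizon. From time $T$ on, admit no new vehicles except the rest of the burst and the relay vehicles that enter by time $1$. For arrivals at a road from time $T$ on, give hosts the service time $a$ per unit mass from (H3a). Give all other such arrivals positive service times totaling at most $\varepsilon$.

Nothing changes before $T$. With tolerance $O(\varepsilon)$, conditions (H1), (H3) and the upper bound in (H2) now hold for all time, and the lower bound in (H2) holds on $[0,1]$. It suffices to treat this evolution.

Each stream preserves the order of its vehicles. Let $\nu(v)$ be the mass of the stream up to and including vehicle $v$, starting with those in the gate at time $0$. Let $\theta_v$ be the time at which $v$ enters the stream, or $0$ if it is initially present.

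**Step 1: one road.** Let $0<\omega<1$. Suppose a road has initial workload at most $\omega\delta$, and the work arriving in any interval $I$ is at most $\omega Ax+(1-\omega)|I|+O(\varepsilon)$, where $x$ is host mass. Then the arrival and departure times of hosts satisfy

$$\mathrm{out}(v)\le\max\Big\{\delta+A\nu(v),\ \max_u\big[\mathrm{in}(u)+A(\nu(v)-\nu(u))\big]\Big\}+O(\varepsilon), \tag{7}$$

where $u$ ranges over the hosts up to $v$ that arrive after time $0$.

Indeed, suppose the busy period containing $v$ begins at $\sigma>0$, and let $u$ be its first host. Then $\sigma\le\mathrm{in}(u)$ and

$$\mathrm{out}(v)-\sigma\le\omega A(\nu(v)-\nu(u))+(1-\omega)(\mathrm{out}(v)-\sigma)+O(\varepsilon).$$

Otherwise, $\mathrm{out}(v)\le\omega\delta+\omega A\nu(v)+(1-\omega)\mathrm{out}(v)+O(\varepsilon)$. Rearranging gives (7).

We also note from (H3a) that the host mass leaving a road in an interval $I$ is at most

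$$|I|/a+O(\varepsilon). \tag{8}$$

**Step 2: the trunk.** Let $v^*$ be the last vehicle of the burst. Let $w_s$ be the larger of $\delta$ and its departure time from $R_{0,s}$. Put $w_{-1}=w_0=\delta$ and $\tau_c=w_{cS}$.

Guests reach $R_{0,s}$ from at most seven roads $R_{1,s-1}$. By (8) and (H3b), they bring work at most $21|I|/a_1+O(\varepsilon)\le0.01|I|+O(\varepsilon)$ in an interval $I$. So (7) applies with $\omega=0.99$ and $A=s/(0.99S)$.

By induction on $s$, each host $v$ up to $v^*$ leaves $R_{0,s}$ by $\delta+s\nu(v)/(0.99S)+O(\varepsilon)$. Also, (H3a) gives $w_s\ge s/S-O(\varepsilon)$. This proves (a) and the stated ranges of $\tau_2$ and $\tau_3$.

Consider the vehicles arriving at $R_{0,s}$ during $[\sigma,t]\subseteq[0,4]$, counting those initially on the road as arriving at time $0$. Their host mass $x$ is at most $1+O(\varepsilon)$. It also satisfies $(s-1)x/S\le t-\sigma+O(\varepsilon)$, by (8) and (H1). Their guest mass is at most $35\lambda_1+O(\varepsilon)$. By (H3b), the workload up to time $4$ is therefore at most $1/S+105\lambda_1+O(\varepsilon)$.

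After $w_{s-1}$, the host mass still to arrive is $O(\varepsilon)$, so this workload drains at rate at least $0.99$, up to an error $O(\varepsilon)$. Define

$$z_0=2(1/S+105\lambda_1),\qquad d_j=6A_j\lambda_j,\qquad z_j=z_{j-1}+2d_j.$$

We have proved the case $j=0$ of the following statement.

> $(Q_j)$ The workload of each $R_{j,s}$ is $O(\varepsilon)$ at all times from $w_{s-1}+z_j$ on.

By (4), $z_0\le0.46\,r_1\gamma$. Since $2d_j=(r_{j+1}-r_j)\gamma$, induction gives

$$z_j<r_{j+1}\gamma\le\gamma\qquad(0\le j<n). \tag{9}$$

**Step 3: upper bounds in a ladder.** Assume $(Q_{j-1})$, and write $Z_s=w_{s-1}+z_{j-1}$. A vehicle on $R_{j-1,s}$ at time $t$ leaves it by $\max(t,Z_s)+O(\varepsilon)$. By (H3c), inequality (7) applies to $R_{j,s}$ with $\omega=\mu$ and $A=A_j$. Induction on $s$ shows that a vehicle $v$ of stream $j$ leaves $R_{j,s}$ by

$$\max\Big\{Z_s+A_j\nu(v),\ \max_u\big[\theta_u+A_j(\nu(v)-\nu(u))\big]\Big\}+O(\varepsilon), \tag{10}$$

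where $u$ ranges over the vehicles up to $v$ that enter after time $0$.

Let $j<n$. Since $A_j\lambda_j<1$, (H2) bounds the inner maximum by $\theta_v+O(\varepsilon)$. Also $\nu(v)\le\lambda_j(1+\theta_v)+O(\varepsilon)$, and $Z_s+d_j<4$. Treating $\theta_v\le5$ and $\theta_v>5$ separately, we find that $v$ leaves $R_{j,s}$ by

$$\max(\theta_v,Z_s+d_j)+O(\varepsilon). \tag{11}$$

Put $Z=Z_s+d_j\ge\delta$. The host mass arriving by time $Z$ is at most $6\lambda_j$. The spare service rate $\mu$ in (H3c) absorbs the initial workload by time $\delta$. So the workload at time $Z$ is at most $6Ka_j\lambda_j+O(\varepsilon)=\mu d_j+O(\varepsilon)$.

Now let $t\ge Z+d_j$. If no host arrives in $(Z,t]$, then (H3c) shows that the workload at $t$ is $O(\varepsilon)$. Otherwise, by (11), the last such host spends time $O(\varepsilon)$ on the road, and (H3c) gives the same conclusion. This proves $(Q_j)$ for all $j<n$.

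For $j=n$, we have $\nu(v)\le20$. By (3), (9) and (10), vehicle $v$ leaves the lane by $\max(\theta_v,\tau_c)+\gamma+\delta/2+O(\varepsilon)$. Since $\gamma\le\delta/6$, this proves (c).

At times $t\ge6$, the workloads for $j<n$ are $O(\varepsilon)$, and (11) shows that each relay has mass $O(\varepsilon)$ in the gate. By (H3c), the workload of $R_{n,s}$ is at most $20Ka_n+O(\varepsilon)\le\mu\delta/2+O(\varepsilon)$. This proves (d).

**Step 4: lower bounds in a ladder.** Let $\kappa_j=\delta+2(j-1)\gamma$. We prove the following by induction on $j$.

> $(L_j)$ A vehicle entering stream $j$ at time $\kappa_j$ or later leaves each $R_{j-1,s}$ on its path no earlier than $w_s$.

For $j=1$, the vehicle reaches $R_{0,1}$ behind $v^*$. It stays behind, since $v^*$ passes directly from each trunk road to the next.

Assume $(L_j)$ with $j<n$. Call a vehicle of stream $j$ *late* if it enters at time $\kappa_j+\gamma$ or later. A late vehicle leaves $R_{j,s}$ no earlier than

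$$w_s+r_j\gamma-O(\varepsilon). \tag{12}$$

For $s=0$ this follows from its entry time. For $s\ge1$, it is behind the vehicles that enter during $[\kappa_j,\kappa_j+\gamma)$. These have mass at least $\lambda_j\gamma-O(\varepsilon)$, and by $(L_j)$ none reaches $R_{j,s}$ before $w_s$. So (H3a) gives (12).

By (9), the time in (12) exceeds $w_s+z_{j-1}$. Hence $(Q_{j-1})$ shows that *a late vehicle passes from $R_{j,s}$ to $R_{j,s+1}$ in time $O(\varepsilon)$.*

Let $v$ enter stream $j+1$ at time $\kappa_{j+1}$ or later. Let $P_s$ be the mass of late vehicles served before $v$ on $R_{j,s}$. By (9) and (11), the late vehicles entering by time $\kappa_j+3\gamma/2$ leave $R_{j,1}$ before $v$ enters. Thus $P_1\ge\lambda_j\gamma/2-O(\varepsilon)$.

Between $R_{j,s}$ and $R_{j,s+1}$, vehicle $v$ can overtake only those late vehicles that left $R_{j,s}$ at most $O(\varepsilon)$ before it. By (8), $P_{s+1}\ge P_s-O(\varepsilon)$. Since $S$ is fixed, every $P_s$ is positive for small $\varepsilon$. So $v$ leaves each $R_{j,s}$ after some late vehicle, and (12) gives $(L_{j+1})$.

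Finally, $\kappa_n<2\delta$, so $(L_n)$ proves (b). ∎

### B. Proof of Lemma 2

Condition on $E_M$. After their prescribed initial periods, the routes have independent Poisson arrivals.

In case (II), consider a road $R_{j,s}$ with background traffic, and write $h=a_j/\psi$. Its hosts come from $R_{j-1,s}$, so their arrivals are separated by at least

$$\varphi a_{j-1}=(1-\mu)\psi h>\varphi h,$$

using (1) and (2). Let $\xi_m$ indicate that a background vehicle arrives within time $\varphi h$ after the $m$th host. These windows are disjoint and begin at stopping times. By the strong Markov property, the $\xi_m$ are i.i.d. with mean $1-e^{-\beta\varphi}$.

Fix $\eta>0$. By the strong law of large numbers, there is $B$, independent of $M$, such that the following both hold with conditional probability at least $1/2$.

- Each route's count from the end of its initial period to any later time $t$ is within $\eta t+B$ of its mean.
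- For every $m$, the sum of the first $m$ terms of each sequence $\xi$ is within $\eta m+B$ of its mean. So is the sum of the first $m$ exponential service times of each route on each road, if service is exponential.

Let $E$ be this event. For $\ell\ge M$, all the corresponding deviations over intervals and runs up to time $20J\ell$ are at most $C(\eta\ell+B+1)$, where $C$ depends only on the network. So are single service times. Taking $\eta$ small and then $M$ large makes this an arbitrarily small multiple of $\ell$. This proves the claim on arrival counts, and lets us ignore such errors in checking (H3).

Condition (H3b) follows from the trunk headways. Condition (H3a) follows from the host headways, except on roads with background traffic. On such a road each host takes at least $\varphi h$. If $\xi_m=1$, a background vehicle adds time $h$, and host $m+1$ follows a human driver and takes an extra $(1-\varphi)h$. The average time per host is therefore at least

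$$\varphi h+(2-\varphi)h(1-e^{-\beta\varphi})=\psi h=a_j.$$

For (H3c), any guests on $R_{j,s}$ come from $R_{j+1,s-1}$. By (H3a), their mass in an interval $I$ is at most $|I|/a_{j+1}$.

For odd $j$, their platooned service times total at most $(1-\mu)|I|$, by (2). In case (II), a guest directly behind a host takes at most $a_j$ longer, and we charge this to that host. For even $j$, guests bring work at most $(1-\mu-\beta)|I|$, and background vehicles bring $\beta|I|$. In all cases the work charged per host is at most $Ka_j$. ∎

### C. Proof of Lemma 3

Times and counts are now unscaled. We take $\varepsilon'$ much smaller than $\lambda$ and $\varepsilon$.

**Sizes.** Suppose the spacing bounds in (6) hold for the times defined so far. Half of the indices in $[pJ,(p+1)J)$ have size $m_{p-2}$, and half have size $m_{p-1}$. So (5) gives

$$0.8(m_{p-2}+m_{p-1})\le m_p\le m_{p-2}+m_{p-1}.$$

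By induction, $1.2\le m_p/m_{p-1}\le2$ for $p\ge0$. Hence $\ell_g$ is nondecreasing, $\ell_{g+J}\le2\ell_g$, and

$$t_g\le2.1J\sum_{p\le p(g)}m_p\le15J\ell_g.$$

Write $q=(p+1)J$ and $L=\ell_q=m_{p-1}$. By (5) and Lemma 2,

$$\text{the last vehicle of cohort }p\text{ enters during }[t_q-3L,\ t_q-L]. \tag{13}$$

This gives the last assertion of the lemma. It also shows that at most $5\lambda L$ vehicles lie between cohorts $p$ and $p+1$ on a main route.

**The induction.** Let $u_g=t_g+2.9\ell_g$. Let $T_g$ be the first time that a vehicle of one of the bursts $g+J,g+2J,\dots$ enters the trunk of gate $g$, or $t_g+5J\ell_g$ if that is earlier. Order on a route is preserved, so the only main-route vehicle relevant to this definition is the leader of cohort $\max(p(g)+1,0)$. That vehicle is determined by $t_0,\dots,t_g$.

Burst $0$ enters during its stated window. Suppose that bursts $0,\dots,g$ do, and that the four steps below have been completed for all smaller indices.

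**Step 1: Lemma 1 applies to gate $g$, from time $t_g$, at scale $\ell_g$, up to time $T_g$.**

Since $T_g\le20J\ell_g$, Lemma 2 gives (H2) and (H3). It also bounds the number of vehicles that have entered each main route by $20\ell_g$.

If $g<J$, the gate is empty at $t_g$, by $E_M$ and, for $g\ge1$, by Step 2 for $g-1$. If $g\ge J$, Step 3 for $g-1$ gives $T_{g-J}>t_g$. Lemma 1(a) and (d) then show that burst $g-J$ has left the trunk and that the gate is calm. It is also calm at the scale $\ell_g\ge\ell_{g-J}$.

Apart from burst $g$, stream $0$ therefore contains only two kinds of vehicles during $[t_g,T_g)$. Starter vehicles belonging to no burst number at most $(20J\lambda_*+\varepsilon')\ell_g$. Vehicles between cohort $p(g)$ and its neighboring cohorts number at most $10\lambda\ell_g$. The total is below $\varepsilon\ell_g$, so (H1) holds.

**Step 2: for $p\ge0$ with $0\le g-pJ<5J/2$, both leaders of cohort $p$ leave position $g-pJ$ after $u_g$.**

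If $g=pJ$, these leaders enter the network after $t_g+\ell_g$. Otherwise they leave the previous position after $u_{g-1}\ge t_g+0.4\ell_g$. In both cases they enter position $g-pJ$, and any detour immediately before it, after $t_g+2\delta\ell_g$.

We claim that $T_g>u_g$. If not, $T_g$ is the time at which one of these leaders enters the trunk as part of burst $g+J$ or $g+2J$. That leader must already have left position $g-pJ$, a long lane of gate $g$, which contradicts Lemma 1(b).

Lemma 1(b) now proves Step 2. The time $t_{g+1}$ is defined and satisfies the spacing bounds in (6). Burst $g+1$ reaches its trunk only after $t_{g+1}$, by $E_M$ or by Lemma 1(b) for the short lane.

**Step 3: for nonnegative indices,**

$$T_{g+1-J}>t_{g+1},\qquad T_b>u_g\quad(g+2-J\le b\le g). \tag{14}$$

Every burst numbered $g+2$ or higher reaches its trunk after $u_g$. For starter bursts this follows from $E_M$. For cohorts it follows from Step 2 and preservation of order. Burst $g+1$ arrives after $t_{g+1}$. Finally, $u_g<t_b+5J\ell_b$ for $g-J<b\le g$, by the size bounds. This proves (14).

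**Step 4: burst $g+1$ has entered its trunk by $t_{g+1}+\delta\ell_{g+1}$.**

This is immediate for a starter burst. Otherwise, let $v$ be the last vehicle of the burst, and put $p=p(g+1)$ and $\pi=g+1-pJ\in[3J/2,5J/2)$. We claim that

$$v\text{ leaves position }\pi-2\text{ by }t_{g-1}+3.2\ell_{g-1}. \tag{15}$$

*Suppose $\pi\ge3J/2+2$.* Then $v$ also belongs to burst $g-1$, and leaves that trunk by $t_{g-1}+3.1\ell_{g-1}$. It next traverses positions $\pi-3$ and $\pi-2$, in gates $g-2$ and $g-1$. By Lemma 1(c), each adds at most $\delta\ell_{g-1}$ to this bound. These times precede $u_g$, so by (14) they are within the horizons. This gives (15).

*Suppose $\pi\le3J/2+1$.* Then $v$ has made no earlier detour. With $q$ and $L$ as in (13), we show that for $0\le i\le\pi-2$ it leaves position $i$ by

$$D_i=\max\big\{t_{pJ+i}+3.2\ell_{pJ+i},\ \ t_q-L+(i+1)\delta L\big\}.$$

Since $g-1-q\ge J/2-2$, the second term is at most $t_q+0.015JL\le t_{g-1}$. Hence $D_i\le t_{g-1}+3.2\ell_{g-1}<u_g$.

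Put $b=pJ+i$. We check that $D_i<T_b$. If $b+J>g+1$, this follows from (14). Otherwise, the present or an earlier instance of Step 3 gives

$$T_b>t_{b+J}\ge\max\{t_b+1.9J\ell_b,\ t_q+1.9iL\}>D_i.$$

By (13) and induction on $i$, vehicle $v$ enters position $i$ by $D_{i-1}$, where $D_{-1}=t_q-L$. By Lemma 1(c) for burst $b$, it leaves by

$$\max\{D_{i-1},\ t_b+3.1\ell_b\}+\delta\ell_b\le D_i.$$

Here we used $\ell_b\le L$ and, for $i\ge1$, the bound $t_{b-1}+3.2\ell_{b-1}\le t_b+1.3\ell_b$. Taking $i=\pi-2$ gives (15).

By (15), $v$ enters the short lane of gate $g$ by $t_g+1.3\ell_g<t_{g+1}$. By Lemma 1(c), it leaves that lane, and enters the trunk of gate $g+1$, by $t_{g+1}+\delta\ell_g<T_g$. Since $\ell_g\le\ell_{g+1}$, this proves Step 4 and completes the induction. ∎
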